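\documentclass[11pt]{article}
\usepackage{a4,amssymb,amsmath,amsthm,esint}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\UM}{\overline{\mathcal{U}}_M}
\newcommand{\CT}{\overline{C}_T}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Deterministic optimal design for the heat equation:\\ a sharp perimeter law and partial regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For the Dirichlet heat equation on a smooth, bounded, connected domain in $\Rd$, we maximize the observability constant over sets of prescribed volume. The dimension and the observation time are arbitrary, and the data are neither randomized nor truncated. As $P\to\infty$, the best set of perimeter at most $P$ misses the supremum by an amount of exact order $P^{-2}$. The lower bound rests on a partial regularity theorem: every maximizer of the relaxed problem is smooth and strictly between $0$ and $1$ in a nonempty open set, and equals $0$ or $1$ almost everywhere else.
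\end{abstract}

\section{Introduction}

This article concerns the design of a thermometer of given volume: How well can it determine the temperature of a body in the worst case, and how complicated must it be to come close to the optimum? We measure complexity by the perimeter and find the exact order of the loss.

For a precise statement, let $\Omega\subset\Rd$, $d\geq1$, be smooth, bounded and connected, and let $S_t$ be its Dirichlet heat semigroup. Given $T>0$ and a measurable function $a:\Omega\to[0,1]$, set
\begin{equation}\label{defC}
C_T(a)=\inf_{0\neq g\in C_c^\infty(\Omega)}\frac{\int_0^T\int_\Omega a\,|S_tg|^2\,dx\,dt}{\int_\Omega|S_Tg|^2\,dx}\ .
\end{equation}
Then $C_T(\omega)=C_T(\chi_\omega)$ is the observability constant of a set $\omega$. It is positive if $\omega$ is open and nonempty \cite{lr}, and more generally if $|\omega|>0$ \cite[Theorems 1 and 3]{aewz}. For $M\in(0,1)$ we maximize it over
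\[
\mathcal M_M=\{\omega\subset\Omega\ \text{measurable}:\ |\omega|=M|\Omega|\}\ .
\]
The relaxed problem is
\[
\CT=\max_{a\in\UM}C_T(a)\ ,\qquad \UM=\Big\{a\in L^\infty(\Omega;[0,1]):\int_\Omega a=M|\Omega|\Big\}\ .
\]
The maximum exists, as $C_T$ is weak-$*$ upper semicontinuous.

The classical approach is to randomize the initial data, which removes the off-diagonal entries of the Gramian. Privat, Tr\'elat and Zuazua \cite{ptz} obtain a unique, semi-analytic optimal set in this way. Gimperlein and Waters \cite[Theorem 1.1]{gw} replace eigenfunctions by heat packets. For short times they bound $C_T$ from below by an approximate constant, and they show that the randomized approximate constant has a unique optimal set, which is open and semi-analytic.

Less is known about \eqref{defC} itself. Mazari-Fouquer, Privat and Tr\'elat \cite{mpt} study the relaxed problem as $T\to\infty$. For fixed $T$ they leave open whether an optimal set exists and whether sets approach $\CT$. A one-dimensional control version is treated by relaxation and numerically in \cite{mp}, and finite-dimensional relaxation gaps in \cite{tz}. Bounds on the control cost for finely distributed sets are proved in \cite{nttv}.

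Let $\Per(\omega)$ be the perimeter of $\omega$ relative to $\Omega$. We prove:

\begin{thm}\label{main}
Let $\Omega\subset\Rd$ be smooth, bounded and connected, $T>0$ and $M\in(0,1)$. There are $c,C,P_0>0$, depending on $\Omega,T,M$, with the following properties.\\
a) Every $\omega\in\mathcal M_M$ satisfies $C_T(\omega)<\CT$. If $\omega$ has finite perimeter, then
\[
C_T(\omega)\leq\CT-c\Per(\omega)^{-2}\ .
\]
b) For every $P\geq P_0$ there is $\omega\in\mathcal M_M$, the intersection of $\Omega$ with an open semi-algebraic set, such that $\Per(\omega)\leq P$ and $C_T(\omega)\geq\CT-CP^{-2}$.\\
c) For every $P\geq P_0$, $C_T$ attains its maximum over $\{\omega\in\mathcal M_M:\Per(\omega)\leq P\}$ at a set $\omega_P^*$, and
\[
cP^{-2}\leq\sup_{\omega\in\mathcal M_M}C_T(\omega)-C_T(\omega_P^*)\leq CP^{-2}\ .
\]
\end{thm}

Thus the optimal object in the deterministic problem is a density. The following theorem takes the place of the regularity statements for optimal sets in \cite{gw,ptz}.

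\begin{thm}\label{reg}
Under the same assumptions, let $a\in\UM$ satisfy $C_T(a)=\CT$.\\
a) There is no ball in $\Omega$ on which $a$ vanishes almost everywhere.\\
b) There is a nonempty open set $O\subset\Omega$ such that $a\in C^\infty(O)$, $0<a<1$ in $O$, and $a\in\{0,1\}$ almost everywhere in $\Omega\setminus O$.
\end{thm}

We do not claim that $a$ or $\omega_P^*$ is unique. Uniqueness does hold, without randomization and for every $T$, for the finite heat packet models of \cite{gw}; see Remark \ref{packets}.

The difficulty in Theorem \ref{reg} is that the worst initial datum is a priori only in $H^{-1}$, while $a$ may degenerate. Section \ref{relax} derives the optimality conditions. Section \ref{local} proves a regularity criterion by the classical scheme of Caccioppoli inequality and excess decay \cite{gia}. Section \ref{model} verifies the criterion by repeated blow-ups, in the spirit of tangent measures \cite{mat}. The theorems are proved in Section \ref{proofs}, using a weighted estimate from the Appendix.\\

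\noindent\emph{Notation:} $e^{t\Delta}$ is the heat semigroup of $\Rd$, with kernel $p_t$, and $p_t^\Omega\leq p_t$ is the kernel of $S_t$. Functions on $\Omega$ are extended by zero, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. We write $Q_r(x)=(0,r^2)\times B_r(x)$ and omit the center $0$. We fix a radial $\kappa\in C_c^\infty(B_1)$ with $\kappa\geq0$, $\int\kappa=1$ and $\kappa>0$ on $\overline B_{1/2}$, and put $\kappa_\rho=\rho^{-d}\kappa(\cdot/\rho)$. Interior estimates for elliptic and heat equations are used without comment.

\section{Relaxation and optimality conditions}\label{relax}

As in \cite{ptz,gw}, we start from a minimax theorem. We apply it to nonnegative operators, so that the off-diagonal terms are retained.

\begin{lem}\label{dual}
There are $\nu\in\mathbb N$ and $f\in H^{-1}(\Omega;\R^\nu)$ such that $u(t)=S_tf$ and $\varphi=\int_0^T|u|^2dt$ satisfy $\|u(T)\|=1$ and $\int a\varphi\leq\CT$ for all $a\in\UM$. If $a$ is a maximizer, then
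\begin{equation}\label{EL}
\int_0^T\!\!\int_\Omega a\,u\cdot S_tg=\CT\int_\Omega u(T)\cdot S_Tg\qquad\text{for all }g\in H^{-1}(\Omega;\R^\nu)\ ,
\end{equation}
and for some $\mu\geq0$
\begin{equation}\label{bath}
a=1\ \text{ a.e.~on }\{\varphi>\mu\}\ ,\qquad a=0\ \text{ a.e.~on }\{\varphi<\mu\}\ .
\end{equation}
\end{lem}

\begin{proof}
Give $H^{-1}(\Omega)$ the equivalent norm $(\int_0^T\|S_tg\|^2dt)^{1/2}$. The numerator and denominator of \eqref{defC} are the quadratic forms of a bounded operator $G_a$ and a compact operator $R$ on this space, so the infimum may be taken over $H^{-1}$.

Let $C^N(a)$ be the minimum of $\tr G_a\varrho$ over the operators $\varrho\geq0$ on the span of the first $N$ eigenfunctions with $\tr R\varrho=1$. The $C^N$ are weak-$*$ continuous and decrease to $C_T$, hence $\max_{\UM}C^N\to\CT$. The minimax theorem gives $\varrho_N$ with $\tr G_a\varrho_N\leq\max C^N$ for all $a\in\UM$. The choice $a\equiv M$ bounds $\tr\varrho_N$. A weak-$*$ limit point $\varrho\geq0$ in the trace class satisfies $\tr R\varrho=1$ and, by Fatou's lemma, $\tr G_a\varrho\leq\CT$.

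Write $\varrho=\sum f_i\otimes f_i$ with orthogonal $f_i\neq0$. If $a$ is a maximizer, then $G_a-\CT R\geq0$, so that every $f_i$ lies in its kernel. This is \eqref{EL}. On the kernel, $C_{T/2}(a)\|S_{T/2}g\|^2\leq\CT\|S_Tg\|^2$, and $C_{T/2}(a)>0$ by \cite{aewz}. As $S_{T/2}$ is compact and injective, the kernel has finite dimension. Put $f=(f_1,\dots,f_\nu)$. Finally, $a$ maximizes $\int a\varphi$ over $\UM$, which gives \eqref{bath}.
\end{proof}

\begin{rem}\label{packets}
Let the solutions in \eqref{defC} range instead over the span of finitely many heat packets of \cite{gw}. The finite-dimensional minimax step, with Hermitian $\varrho$, gives a function $\varphi\neq0$ such that every relaxed maximizer maximizes $\int a\varphi$. This $\varphi$ is real analytic on $\Rd$ and decays at infinity, so its level sets are null. Hence, for every $T$, the unique maximizer is an open semi-analytic set $\Omega\cap\{\varphi>\mu\}$.
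\end{rem}

From now on $a$ is a maximizer. Put
\[
\psi_\pm=(\varphi-\mu)_\pm\ ,\qquad E_s=\int_0^s|u|^2dt\ ,\qquad V_s(t)=S_s|u(t)|^2-|u(t+s)|^2\ .
\]
Since $S_s1\leq1$,
\begin{equation}\label{var}
V_s(t,x)\geq\int_\Omega p_s^\Omega(x,y)|u(t,y)-u(t+s,x)|^2dy\ .
\end{equation}

\begin{lem}
For $s>0$ we have, almost everywhere on $\{a>0\}$,
\begin{equation}\label{point}
\int_0^TV_s\,dt+\int_T^{T+s}|u|^2dt+S_s\psi_-+\psi_+\leq E_s+S_s\psi_+\ .
\end{equation}
Moreover,
\begin{equation}\label{apriori}
\int_\Omega a\Big(E_s+\int_0^T\big(V_s+|u(t+s)-u(t)|^2\big)dt\Big)+\int_\Omega(1-a)S_s\psi_+\leq Cs\ .
\end{equation}
\end{lem}

\begin{proof}
We have $\int_0^TV_s\,dt=S_s\varphi-\varphi+E_s-\int_T^{T+s}|u|^2dt$ and $S_s\varphi\leq\mu+S_s\psi_+-S_s\psi_-$. On $\{a>0\}$, $\varphi=\mu+\psi_+$. This proves \eqref{point}. From \eqref{EL} with $g=f-S_sf$,
\[
\int_0^T\!\!\int a|u(t+s)-u(t)|^2+\int aE_s=\int_T^{T+s}\!\!\int a|u|^2+2\CT\langle u(T),u(T)-u(T+s)\rangle\leq Cs\ .
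\]
Now integrate \eqref{point} against $a$, using $a\psi_+=\psi_+$ and $\int S_s\psi_+\leq\int\psi_+$.
\end{proof}

The next proof uses a transmutation between wave and heat equations; see \cite{ez} for such methods. The statement is related to the roughness of the optimal adjoint data in null control found in \cite{mz}.

\begin{lem}\label{support}
The function $a$ does not vanish almost everywhere on any ball $B\subset\Omega$.
\end{lem}

\begin{proof}
Let $A=-\Delta$ with Dirichlet conditions, and $G=\int_0^\infty S_taS_t\,dt:H^{-1}\to H_0^1$. Then \eqref{EL} reads $Gf=S_Tq$ with $q=(\CT+G)u(T)$. Here $q\neq0$, as $\langle q,u(T)\rangle\geq\CT$. For $s\in\R$ set
\[
y(s)=A^{-1/2}\sin(s\sqrt A)f\ ,\qquad Y(s)=Gy(s)-A^{-1/2}\sinh(s\sqrt A)S_Tq\ .
\]
Then $Y\in C^1(\R;H_0^1)$ and $Y(0)=Y'(0)=0$. The identity $AG+GA=a$ gives $-(\partial_s^2+\Delta)Y=ay$ in distributions. If $a=0$ on $B$, then $Y$ is harmonic in $\R\times B$ with zero Cauchy data, so it vanishes there.

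Integrating against $se^{-s^2/4t}$ gives $GS_tf=S_{T-t}q$ in $B$ for $0<t<T$. As $L^2(B)$-valued functions, the two sides are bounded and holomorphic in $\operatorname{Re}t>0$ and $\operatorname{Re}t<T$, respectively. The left side tends to $0$ as $t\to+\infty$. By Liouville's theorem $S_Tq=0$ in $B$, and analyticity gives $q=0$, a contradiction.
\end{proof}

\section{Local estimates for the relaxed problem}\label{local}

By analyticity, $u(T,x_*)\neq0$ for almost every $x_*\in\Omega$. Fix such a point and $r_*\leq\min(1,\sqrt T)$ so small that $B_{10r_*}(x_*)\Subset\Omega$ and $|u|\geq c>0$ on $[T,T+r_*^2]\times B_{10r_*}(x_*)$. By domain monotonicity and scaling,
\begin{equation}\label{lower}
p_s^\Omega(x,y)\geq cs^{-d/2}\qquad\text{for }x\in B_{5r_*}(x_*),\ |x-y|\leq2\sqrt s\leq2r_*\ .
\end{equation}
For $x\in B_{r_*}(x_*)$, $r\leq r_*$ and normalizing constants $\bar a\in(0,1]$, $U\geq1$, we rescale:
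\begin{equation}\label{rescale}
\alpha(y)=\frac{a(x+ry)}{\bar a}\ ,\quad w(t,y)=\frac{u(r^2t,x+ry)}U\ ,\quad\phi(y)=\frac{\varphi(x+ry)-\mu}{r^2U^2}\ .
\end{equation}
Oscillation is measured by
\[
\Gamma_\rho(t,y)=\int\kappa_\rho(y-z)|w(t,z)-w(t,y)|^2dz\ ,\qquad\W_L=\sup_{\rho\leq L/8}\rho^{-2}\fint_{B_L}\alpha\int_0^{L^2}\Gamma_\rho\,dt\ .
\]
Note that $\W_L$ at radius $r$ is $\W_1$ at radius $Lr$. By \eqref{var}, \eqref{apriori} and \eqref{lower},
\begin{equation}\label{Wfinite}
\W_L\leq C(Lr)^{-d}/\bar a\qquad\text{for }Lr\leq r_*\ .
\end{equation}
By Fatou's lemma $\W_L$ controls $\int_{Q_L}\alpha|\nabla w|^2$.

We compare $(\alpha,w)$ with constants $\bar\alpha\in\{0,1\}$ and $\bar w\in\R^\nu$. Put
\[
b=\alpha-\bar\alpha\ ,\qquad v=w-\bar w\ ,\qquad\Psi=b\phi\ .
\]
By \eqref{bath}, $\Psi\geq0$. Assume $4r\leq r_*$ and fix an integer $k>d/2+3$. We write $\|v\|_1$ for the norm in $L^1(Q_4)$, $\|\alpha\|_1$ and $\|\phi\|_1$ for norms in $L^1(B_4)$, and $\|b\|_{-k}$ for the norm in $H^{-k}(B_4)$. Constants may depend on a bound for $|\bar w|$, but not on $x,r,\bar a,U$.

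The identity $v(0)=s^{-1}\int_0^s(v-(s-t)\Delta v)\,dt$ gives
\begin{equation}\label{trace}
|\langle v(0),h\rangle|\leq C\sigma^d\big(\|h\|_\infty+\sigma^2\|\Delta h\|_\infty\big)\fint_{Q_\sigma(y)}|v|\qquad\text{for }h\in C_c^\infty(B_\sigma(y))\ .
\end{equation}
The nonlocal parts of \eqref{EL} and \eqref{bath} are contained in
\[
m=b\bar w-\int_0^1\Delta e^{t\Delta}\big(\chi_{B_3}\alpha v(t)\big)dt\ ,\qquad\Phi=\phi-\int_0^1|w|^2dt\ .
\]
Let $\Lambda$ be the largest power of $4$ with $\Lambda r\leq r_*$. For an integer $j>k/2$ define, with sums over $L=4,16,\dots,\Lambda$,
\[
\T_1=\sum_LL^{-2j}\fint_{Q_L}\alpha|v|+\frac{r^{2j}}{\bar a}\ ,\qquad\T_2=\sum_LL^{-2j}\fint_{Q_L}|v|^2+r^{2j}\ .
\]

\begin{lem}\label{tails}
For $h\in C_c^\infty(B_{5\Lambda/8})$,
\begin{equation}\label{ELloc}
\Big|\int_{Q_\Lambda}\alpha w\,e^{t\Delta}\Delta^{j+1}h\Big|\leq C\frac{r^{2j}}{\bar a}\|h\|_{L^1}\ .
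\end{equation}
Furthermore,
\begin{gather}
\|m\|_{C^2(B_2)}\leq C(\|b\|_{-k}+\T_1)\ ,\qquad\|\Delta\Phi\|_{C^k(B_3)}\leq C(\|\phi\|_1+\|v\|_1+\T_2)\ ,\label{mPhi}\\
\Big\|\Delta^{j+1}\Big(\phi-\int_0^1|v|^2dt\Big)+2\bar w\cdot\Delta^jv(0)\Big\|_{L^\infty(B_3)}\leq C\T_2\ .\label{phieq}
\end{gather}
\end{lem}

\begin{proof}
By \eqref{EL}, $\int_0^TS_t(au)\,dt$ is smooth. All $y$-derivatives of $p_t(y-z)-p_t^\Omega(y,z)$ are bounded for $y$ in a compact subset of $\Omega$, uniformly in $z$ and $t\leq T$. As $\Lambda r\geq r_*/4$, the function $y\mapsto\int_{Q_{\Lambda r}(x)}p_t(y-z)\,au\,dz\,dt$ therefore has uniformly bounded derivatives in $B_{5\Lambda r/8}(x)$. Rescaling gives \eqref{ELloc}.

Insert $w=\bar w+v$ in \eqref{ELloc} and integrate the $\bar w$-term in time. Since $|\Delta^{j+1}p_t(y)|\leq C(\sqrt t+|y|)^{-d-2j-2}$, we find $|\Delta^jm|\leq C\T_1$ in $B_{5/2}$. By definition $\|m\|_{H^{-k}(B_3)}\leq C(\|b\|_{-k}+\T_1)$, and the bound for $m$ follows by ellipticity.

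Next, $\Delta|w|^2=2|\nabla w|^2+\partial_t|w|^2$ gives
\[
\Delta\Phi+|w(1)|^2=2\int_1^{T/r^2}|\nabla v|^2dt+|w(T/r^2)|^2\ .
\]
Apply $\Delta^j$. Use interior estimates in $Q_L$ for $L^2/16\leq t\leq L^2$, and the smoothness of $u$ for $t\geq\Lambda^2$. This yields $|\Delta^{j+1}\Phi+2\bar w\cdot\Delta^jv(1)|\leq C\T_2$ in $B_{7/2}$, which implies \eqref{phieq}. As $\|\Phi+|\bar w|^2\|_{L^1(B_4)}\leq C(\|\phi\|_1+\|v\|_1+\T_2)$, it also implies the bound for $\Delta\Phi$.
\end{proof}

\begin{lem}
Let $X^2=\W_4+\|\alpha\|_1\|v\|_1^2$. For $\sigma\leq1/4$,
\begin{equation}\label{poincare}
\int_0^{\sigma^2}\!\!\int_{B_3}\alpha(y)\Big(|v(t,y)|^2+\fint_{B_\sigma(y)}|v(t)|^2\Big)dy\,dt\leq C\sigma^2\log^2(1/\sigma)X^2\ .
\end{equation}
\end{lem}

\begin{proof}
Put $l_\sigma=\kappa_\sigma*v(0)$ and $W_\sigma=\sigma^{-2}\int_0^{\sigma^2}\Gamma_{2\sigma}\,dt$, so that $\int_{B_3}\alpha W_\sigma\leq C\W_4$. We have $\fint_{B_\sigma(y)}|v-v(t,y)|^2\leq C\Gamma_{2\sigma}$. Since $\int\Delta\kappa=0$, also $|\partial_t\kappa_\sigma*v|^2\leq C\sigma^{-4}\Gamma_{2\sigma}$. Hence
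\[
\sigma^{-2}\int_0^{\sigma^2}\Big(|v(t,y)-l_\sigma(y)|^2+\fint_{B_\sigma(y)}|v(t)-l_\sigma(y)|^2\Big)dt\leq CW_\sigma(y)\ .
\]
In particular $|l_\sigma-l_{\sigma/2}|^2\leq C(W_\sigma+W_{\sigma/2})$. Sum these differences in $L^2(B_3,\alpha\,dy)$ up to a radius in $(1/8,1/4]$, where $|l_\sigma|\leq C\|v\|_1$ by \eqref{trace}.
\end{proof}

The key estimate is the following Caccioppoli inequality. It needs no lower bound on $\alpha$.

\begin{pro}\label{cacc}
For $\rho\leq1/8$ we have $(\alpha-\kappa_\rho*\alpha)\phi\geq0$, and for $\delta\in(0,1)$
\begin{align*}
\rho^{-2}\int_{B_1}\Big(\alpha\int_0^1\Gamma_\rho\,dt+(\alpha-\kappa_\rho*\alpha)\phi\Big)
&\leq\delta\W_4+C_\delta\|\alpha\|_1\|v\|_1^2+C\int_{B_4}\Psi+C\bar\alpha\int_{Q_4}|v|^2\\
&\quad+C\|m\|_{C^2(B_2)}\|v\|_1+C\|b\|_{-k}\big(\|v\|_1+\|\Delta\Phi\|_{C^k(B_3)}\big)\ .
\end{align*}
\end{pro}

\begin{proof}
Take $\eta\in C_c^\infty(B_2;[0,1])$ equal to $1$ on $B_{3/2}$, and let $\mathcal Lg=\kappa_\rho*g-g$. By \eqref{bath}, $(\alpha(z)-\alpha(y))\phi(z)\geq0$ for almost all $y,z$. This gives the first assertion, and
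\[
\mathcal B:=\int\eta(\mathcal L\Psi-b\mathcal L\phi)=\iint\eta(y)\kappa_\rho(y-z)(\alpha(z)-\alpha(y))\phi(z)\,dy\,dz\geq\int_{B_1}(\alpha-\kappa_\rho*\alpha)\phi\ .
\]
From $\mathcal L|v|^2=\Gamma_\rho+2v\cdot\mathcal Lv$ we obtain the identity
\begin{equation}\label{identity}
\mathcal B+\int_0^1\!\!\int\eta\alpha\Gamma_\rho=\int\mathcal L\eta\Big(\Psi+\bar\alpha\int_0^1|v|^2\Big)-\int\eta b\,\mathcal L\Phi-2\int_0^1\!\!\int\eta(\alpha v+b\bar w)\cdot\mathcal Lv\ .
\end{equation}
If $\tilde\kappa\in C_c^\infty(B_1)$ solves $\nabla\tilde\kappa=-y\kappa$, then $\mathcal Lg=\int_0^\rho\lambda\,\tilde\kappa_\lambda*\Delta g\,d\lambda$. This bounds the first two terms on the right of \eqref{identity} as required.

For the last term let $\xi=\tilde\kappa_\lambda*v$, where $\lambda\leq1/8$. This function is caloric and smooth up to $t=0$. By the definition of $m$,
\[
\int_0^1\!\!\int\eta(\alpha v+b\bar w)\cdot\partial_t\xi=\int_0^1\!\!\int_{B_3}\alpha v\cdot Z+\int\eta b\,\bar w\cdot\xi(1)-\langle m,\eta\xi(0)\rangle\ ,
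\]
where $Z=\eta\partial_t\xi-\Delta e^{t\Delta}(\eta\xi(0))$. By \eqref{trace}, the last two terms are at most $C(\|b\|_{-k}+\|m\|_{C^2(B_2)})\|v\|_1$ in absolute value. We claim that on $(0,1)\times B_3$
\begin{equation}\label{comm}
|Z(t,y)|\leq C\|v\|_1+Ct^{-1/2}\sum_{i\geq0,\ 2^i\sqrt t\leq1/8}2^{-i}\fint_{Q_{\sigma_i}(y)}|v|\ ,\qquad\sigma_i=2\max(2^i\sqrt t,\lambda)\ .
\end{equation}
This is clear for $t>1/64$. Otherwise let $\zeta\in C_c^\infty(B_{1/32}(y))$ equal $1$ on $B_{1/64}(y)$. Duhamel's formula for $\zeta\xi$ gives
\[
Z(t,y)=\big\langle\xi(0),\zeta\,(\eta(y)-\eta)\,\partial_tp_t(y-\cdot)\big\rangle+O(\|v\|_1)\ .
\]
Decompose the test function dyadically into pieces $h_i$ supported in $B_{s_i}(y)$, $s_i=2^i\sqrt t$. The factor $\eta(y)-\eta$ and the Gaussian decay give $\|h_i\|_\infty+s_i^2\|\Delta h_i\|_\infty\leq C2^{-i}t^{-1/2}s_i^{-d}$. The same bounds hold for $\tilde\kappa_\lambda*h_i$ with $\sigma_i$ in place of $s_i$, so \eqref{trace} proves \eqref{comm}.

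Let $\|\cdot\|_\alpha$ be the norm of $L^2(B_3,\alpha\,dy)$, and put
\[
\Sigma=\|\alpha\|_1^{1/2}\|v\|_1+\sup_{\sigma\leq1/4}\sigma^{1/2}\Big\|\fint_{Q_\sigma(\cdot)}|v|\Big\|_\alpha\ .
\]
Then $\|Z(t)\|_\alpha\leq Ct^{-3/4}\Sigma$. From \eqref{poincare} we get $\int_0^1t^{-3/4}\|v(t)\|_\alpha\,dt\leq CX$. Using \eqref{poincare} for small $\sigma$ and the trivial bound otherwise, $\Sigma\leq\delta X+C_\delta\|\alpha\|_1^{1/2}\|v\|_1$. Hence the term with $Z$ is bounded by $CX\Sigma\leq C\delta\W_4+C_\delta\|\alpha\|_1\|v\|_1^2$. Integrate against $\lambda\,d\lambda$ and rename $\delta$.
\end{proof}

Now let $\bar\alpha=1$. For fixed $x,\bar a,U,\bar w$ and a parameter $K$ we define, in the variables \eqref{rescale} at radius $r$,
\begin{gather*}
\beta(r)=\|v\|_{L^1(Q_1)}+\|b\|_{H^{-k}(B_1)}+r\ ,\qquad\Pi(r)=\int_{B_1}\Psi+\int_{Q_1}(1+\alpha)|v|^2\ ,\\
\ell(r)^2=\W_1+\Pi(r)+\beta(r)^2\ ,\qquad\E(r)=\sum_{i\geq0,\ 4^ir\leq r_*}4^{-Ki}\ell(4^ir)\ .
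\end{gather*}
Each of these quantities is at most $C(d,k)$ times its value at $4r$.

\begin{pro}\label{eps}
For every $c_0>0$ and every sufficiently large $K$ there is $\epsilon>0$ with the following property. Suppose that $B_{16r}(x)\subset B_{r_*}(x_*)$,
\begin{equation}\label{hyp}
r^{K-1}\leq\bar a\leq1-c_0\ ,\qquad c_0\leq|\bar w|\leq1/c_0\ ,
\end{equation}
and $\E(16r)\leq\epsilon$. Then $a$ and $f$ are smooth in $B_r(x)$, with $0<a<1$ and $f\neq0$ at every point of this ball.
\end{pro}

\begin{proof}
\emph{Step 1: control by the weak norms.} Assume \eqref{hyp} and $\E=\E(4r)\leq1$, and write $\beta=\beta(4r)$. For $L=4,16,\dots,\Lambda$ we have $\fint_{B_L}\alpha\leq CL^K$. This follows from the bound for $\beta(4Lr)$ if $L<\Lambda$, and from $\alpha\leq1/\bar a$ if $L=\Lambda$. By \eqref{bath} and \eqref{hyp}, $|\phi|\leq\Psi/c_0$. With $j>K+k$ we obtain
\begin{equation}\label{small}
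\|\alpha\|_1\leq C\ ,\qquad\T_1\leq C\E\ ,\qquad\T_2+\|\phi\|_1\leq C\E^2\ .
\end{equation}
Proposition \ref{cacc} and \eqref{mPhi} give
\[
\W_1\leq\delta\E^2+C_\delta\E\beta+C\Pi(4r)\ ,\qquad\int_{B_1}(\alpha-\kappa_\rho*\alpha)\phi\leq C\rho^2\E^2\ .
\]
On $B_1$ we have $|\kappa_\rho*\alpha-1|\leq C_\rho\beta$, so that $\int_{B_1}\Psi\leq C\rho^2\E^2+C_\rho\E\beta$. Suppose that $C_\rho\E\leq1/2$. Then \eqref{poincare} with $\sigma=\rho$ controls $(1+\alpha)|v|^2$ on $(0,\rho^2)\times B_1$, while $|v|\leq C_\rho\beta$ in the rest of $Q_1$. Thus
\[
\Pi(r)\leq C\rho^2\log^2(1/\rho)\,\E^2+C_\rho\E\beta\ .
\]
Use this at the radii $r$ and $4r$, with $\rho$ and $\delta$ small. If $\E(16r)$ is small enough, we get $\ell(r)\leq\frac1{64}\E(16r)+C\beta(16r)$. As $\E(r)=\ell(r)+4^{-K}\E(4r)$ and $K$ is large,
\begin{equation}\label{step}
\E(r)\leq\tfrac1{32}\E(16r)+C\beta(16r)\ .
\end{equation}

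\emph{Step 2: decay.} We claim that there are $N$ and $C$ such that, if \eqref{hyp} holds and $\E(4r)$ is small, then for some $\bar a',\bar w'$
\begin{equation}\label{decay}
|\bar a'/\bar a-1|+|\bar w'-\bar w|\leq C\E(4r)\ ,\qquad\E'(16^{-N}r)\leq\tfrac12\E(4r)\ .
\end{equation}
Primes refer to the new constants. It suffices to consider any sequence of configurations with $\E_n=\E_n(4r_n)\to0$, and to prove \eqref{decay} along a subsequence with $N,C$ independent of the sequence.

Along a subsequence $\bar w_n\to\bar w$, and $v_n/\E_n$ converges to a caloric function $\hat v$ with $\|\hat v\|_{L^2(Q_4)}\leq C$. The convergence is locally uniform for $t>0$, and hence holds in $L^1(Q_3)$. By the definition of $m$, \eqref{mPhi} and \eqref{small}, $b_n/\E_n$ is bounded in $H^{1-k}(B_2)$. So we may assume $b_n/\E_n\to\hat b$ in $H^{-k}(B_2)$.

We have $\alpha_n\to1$ weakly as measures on $B_4$, and $\int_0^s\int_{B_3}\alpha_n|v_n|\leq C\sqrt s\,\E_n$. Hence $\alpha_nv_n/\E_n\to\hat v$ weakly on $[0,1]\times\overline B_3$. By Duhamel's formula, $\int_0^1\Delta e^{t\Delta}(\chi_{B_3}\hat v)\,dt+\frac12\hat v(0)$ is bounded in $C^2(B_2)$. In the limit, \eqref{mPhi} and \eqref{phieq} become
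\[
\|\hat b\bar w+\tfrac12\hat v(0)\|_{W^{2,\infty}(B_2)}\leq C\ ,\qquad\Delta^j(\bar w\cdot\hat v(0))=0\ \text{ in }B_3\ .
\]
Therefore first $\bar w\cdot\hat v(0)$, then $\hat b$, and then $\hat v(0)$ are bounded in $W^{2,\infty}(B_2)$. It follows that
\[
|\hat b(y)-\hat b(0)|+|\hat v(t,y)-\hat v(0,0)|\leq C(|y|+\sqrt t)\qquad\text{in }Q_1\ .
\]
Take $\bar a_n'=\bar a_n(1+\E_n\hat b(0))$ and $\bar w_n'=\bar w_n+\E_n\hat v(0,0)$. Then $\limsup\beta_n'(\sigma r_n)/\E_n\leq C\sigma$ for $\sigma\leq1$. Also $\E_n'(r_n)\leq C\E_n$, because $\Psi'\leq C\Psi$ and $\fint_{B_L}\alpha\leq CL^K$. Iterating \eqref{step}, with $c_0/2$ in place of $c_0$, gives $\limsup\E_n'(16^{-N}r_n)/\E_n\leq C16^{-N}$. This proves \eqref{decay}.

\emph{Step 3: H\"older continuity.} At any center $x'\in B_{2r}(x)$ we have $\E(4r)\leq C\epsilon$. Indeed, every term but the last is controlled by the next larger scale at $x$, and the last is at most $Cr^K/\bar a\leq Cr$. For small $\epsilon$ we can iterate \eqref{decay}, again with $c_0/2$. The constants $\bar a$ and $U\bar w$ converge geometrically to $a_0(x')\in(0,1)$ and $f_0(x')\neq0$. For some $\gamma\in(0,1)$, uniformly in $x'$,
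\[
\|a(x'+\rho\,\cdot)-a_0(x')\|_{H^{-k}(B_1)}+\fint_{Q_\rho(x')}|u-f_0(x')|=O(\rho^\gamma)\ .
\]
Comparing two centers shows that $a_0,f_0\in C^\gamma$. Letting $\rho\to0$ gives $a=a_0$ and $f=f_0$.

\emph{Step 4: smoothness.} By \eqref{bath}, $\varphi=\mu$ in this ball. Multiply $a$ and $f$ by a cutoff equal to $1$ near a given point. Near that point, $u-e^{t\Delta}f$ is then smooth and vanishes to infinite order at $t=0$. So, by $\varphi=\mu$ and \eqref{EL}, the functions
\[
I_1=\int_0^1|e^{t\Delta}f|^2dt\ ,\qquad I_2=\int_0^1e^{t\Delta}(a\,e^{t\Delta}f)\,dt
\]
are smooth there. Suppose that $a,f$ lie in the H\"older--Zygmund space $C_*^\sigma$, $\sigma\geq\gamma$. Decompose the products into paraproducts $T_gh$ and remainders \cite{bony}. At frequency $2^i$, $e^{t\Delta}$ acts by a kernel $H$ with $\int(1+2^i|y|)|H|\leq Ce^{-c4^it}$. Hence the $i$-th remainder term is $O(2^{-i(\sigma+\gamma+2)})$ after integration in $t$. Freezing a low-frequency factor at $t=0$ and commuting it with $e^{t\Delta}$ causes an error of the same size. With $J=(1-\Delta)^{-1}$ we obtain
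\[
I_1\equiv2T_f\cdot Jf\ ,\qquad I_2\equiv T_fJa+\tfrac12T_aJf\qquad\text{modulo }C_*^{\sigma+\gamma+2}\ .
\]
The coefficient matrix $\left(\begin{smallmatrix}0&2f^{\top}\\ f&\frac a2\mathrm{Id}\end{smallmatrix}\right)$ is of class $C^\gamma$ and invertible near the point. Since $T_gT_h-T_{gh}$ gains $\gamma$ derivatives for $g,h\in C^\gamma$ \cite{bony}, it follows that $a,f\in C_*^{\sigma+\gamma}$ near the point. Induction finishes the proof.
\end{proof}

\section{Reduction to a model problem in whole space}\label{model}

We now look for balls to which Proposition \ref{eps} applies. Set
\[
D(x,r)=\fint_{B_r(x)}a\ ,\qquad H(x,r)=\fint_{B_r(x)}\Big(a+\frac{aE_{r^2}+\psi_+}{r^2}\Big)\ ,\qquad\Theta=DH\ .
\]
These are positive by Lemma \ref{support}, and $r^dD$, $r^{d+2}H$ are nondecreasing in $r$. We call a sequence $(x_n,r_n)$ \emph{admissible} if $x_n$ converges in $B_{r_*}(x_*)$, $r_n\to0$, $\limsup D(x_n,r_n)<1$, and for some $C,K$ and all $L\geq1$
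\begin{equation}\label{adm}
\Theta(x_n,Lr_n)\leq CL^K\Theta(x_n,r_n)\ ,\qquad|\{a=1\}\cap B_{Lr_n}(x_n)|=o(r_n^d)\ .
\end{equation}
In this section $K$ may increase from line to line. By monotonicity, the first condition holds for $D$ and $H$ separately. In particular it implies the second one if $D(x_n,r_n)\to0$. We rescale as in \eqref{rescale}, with
\[
\bar a_n=D(x_n,r_n)\ ,\qquad U_n^2=H(x_n,r_n)/\bar a_n\geq1\ .
\]
Since $D(x_n,r_*)\geq c$, we have $\bar a_n\geq cr_n^K$.

\begin{lem}\label{compact}
Along a subsequence of an admissible sequence, $U_n^{-2}\to\tau$, $\alpha_n$ converges weakly to a Radon measure $\alpha$ on $\Rd$, and $w_n$ converges locally uniformly for $t>0$ to a caloric function $w$. Moreover:\\
a) For $1\leq L\leq r_*/r_n$,
\[
\W_L+\int_{Q_L}(1+\alpha_n)|w_n|^2+\int_{B_L}\big(\alpha_n+(1+\alpha_n)|\phi_n|\big)\leq CL^K\ .
\]
b) $\alpha_n\int_0^s|w_n|^2dt\to\alpha\int_0^s|w|^2dt$ weakly for every $s>0$, and $\alpha_n\phi_n\to0$ in $L^1_{loc}$.\\
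c) $\int_0^1|\nabla w|^2dt\in L^1_{loc}(\alpha)$ and $w\alpha\not\equiv0$. For $s>0$ and $l\geq1$,
\begin{equation}\label{nondeg}
\tau s+s^l\int_s^\infty|\nabla^lw|^2dt\leq C_l\int_0^s|w|^2dt\qquad\alpha\text{-a.e.}
\end{equation}
d) For large $j$ and all Schwartz functions $h$, $\int_0^\infty\!\int w\,e^{t\Delta}\Delta^{j+1}h\,d\alpha\,dt=0$.
\end{lem}

\begin{proof}
The bounds for $\alpha_n$, $\alpha_n|w_n|^2$ and $\alpha_n\phi_n=(\phi_n)_+/\bar a_n$ are contained in \eqref{adm}. For $s\leq T$, \eqref{point} implies $S_s(E_s+\psi_-)\leq E_{2s}+S_s\psi_+$ on $\{a>0\}$. Take $s=L^2r_n^2$, integrate against $a$ over $B_{r_n}(x_n)$, and use \eqref{lower} and $p_s^\Omega\leq p_s$. This bounds $|w_n|^2$ and $|\phi_n|$, and gives the convergent subsequence.

Apply Proposition \ref{cacc} and \eqref{mPhi} at radius $Lr_n$, with $\bar\alpha=0$, $\bar w=0$ and $j$ large. We get $\W_L\leq\delta\W_{4L}+C_\delta L^K$ for $4Lr_n\leq r_*$, with $K$ independent of $\delta$. For the remaining $L$, \eqref{Wfinite} gives $\W_L\leq CL^K$. Downward induction with $\delta=4^{-K-1}$ proves a).

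By a) and \eqref{poincare}, $\int_0^s\int_{B_L}\alpha_n|w_n|^2\leq C_Ls\log^2(1/s)$ for small $s$. This proves the first part of b). By \eqref{point}, $\psi_+\leq aE_s+\chi_{\{a=1\}}S_s\psi_+$. After rescaling, the second condition in \eqref{adm} gives $\limsup\int_{B_L}\alpha_n\phi_n\leq C_Ls\log^2(1/s)$. Let $s\to0$.

The integrability in c) follows from the bound for $\W_L$. Next, test the rescaled inequality \eqref{point} with $\eta\alpha_n$, $0\leq\eta\in C_c(\Rd)$. The term $S_s\psi_+$ tends to zero by a) and b), and the rescaled Dirichlet kernels tend to $p_s$. By \eqref{var}, b) and Fatou's lemma,
\[
c\tau s+\int_0^\infty\!\!\int p_s(y-z)|w(t,z)-w(t+s,y)|^2dz\,dt\leq\int_0^s|w(t,y)|^2dt\qquad\alpha\text{-a.e.}
\]
As $w$ grows polynomially, $\nabla^lw(t+s,y)=\int\nabla^lp_s(y-z)(w(t,z)-w(t+s,y))\,dz$. The Cauchy--Schwarz inequality gives \eqref{nondeg}. Our normalization and b) give $\int_{\overline B_1}(\tau+\int_0^1|w|^2dt)\,d\alpha\geq|B_1|$, so that $w\alpha\not\equiv0$ by \eqref{nondeg}.

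Finally, d) follows from \eqref{ELloc} and a), first for $h\in C_c^\infty$ and then by density.
\end{proof}

We call such a limit $(\alpha,w)$ a \emph{model}. It is \emph{flat} if $\alpha$ is Lebesgue measure and $w$ is constant. It is \emph{sparse} if it comes from a sequence with $\bar a_n\to0$.

\begin{lem}\label{flat}
If the model is flat, the conclusion of Proposition \ref{eps} holds in $B_{r_n}(x_n)$ for large $n$.
\end{lem}

\begin{proof}
Take $\bar\alpha=1$ and $\bar w=w$, which is nonzero. For large $K$ and small $c_0$, \eqref{hyp} holds eventually, and $\ell(Lr_n)\leq CL^{K-1}$ by Lemma \ref{compact} a). So it suffices to prove $\ell(Lr_n)\to0$ for each $L$. Clearly $\beta(Lr_n)\to0$.

We work at radius $Lr_n$. The right side in Proposition \ref{cacc} is bounded, and $\kappa_\rho*\alpha_n\to1$ locally uniformly. As in Step 1 above, $\limsup\Pi(Lr_n)\leq C_L\rho^2\log^2(1/\rho)$ for every small $\rho$. Thus $\Pi(Lr_n)\to0$ for all $L$. Now every term on the right in Proposition \ref{cacc} tends to zero, except $\delta\W_4$. As $\delta$ is arbitrary, $\W_1\to0$.
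\end{proof}

\begin{lem}\label{tangent}
Let $(\alpha,w)$ be a sparse model. For $\alpha$-a.e.~$y$ there are $\rho_i\to0$ and $\hat U_i>0$ such that
\[
|B_1|\,\frac{\alpha(y+\rho_i\,\cdot)}{\alpha(B_{\rho_i}(y))}\ ,\qquad\frac{w(\rho_i^2t,y+\rho_i\,\cdot)}{\hat U_i}
\]
converge to a sparse model. If $\nabla w(\cdot,y)\not\equiv0$, then $\inf\hat U_i>0$.
\end{lem}

\begin{proof}
Put $\hat D(\rho)=\alpha(B_\rho(y))/|B_\rho|$ and
\[
\hat H(\rho)=\frac1{|B_\rho|}\int_{B_\rho(y)}\Big(\tau+\rho^{-2}\int_0^{\rho^2}|w|^2dt\Big)d\alpha\ .
\]
For $\alpha$-a.e.~$y$ we have $\hat D\geq c$ for small $\rho$. If $w$ is constant, then $\hat H\geq c\hat D$. Otherwise, by analyticity, $\nabla^lw(t_0,y)\neq0$ for some $t_0>0$ and $l\geq1$, and \eqref{nondeg} gives $\hat H\geq c\rho^{2l-2}\hat D$. In both cases $\rho^{-K}\hat D\hat H\to\infty$ as $\rho\to0$, for some $K$.

Choose $\rho_0\in(1,2)$ such that all spheres $\partial B_{2^{-i}\rho_0}(y)$ are $\alpha$-null. Among these radii select $\rho_i\to0$ at which $\rho^{-K}\hat D\hat H$ exceeds all its values at the larger ones. At each of the radii, Lemma \ref{compact} b) gives
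\[
\frac{D(x_n+r_ny,\rho r_n)}{D(x_n,r_n)}\to\hat D(\rho)\ ,\qquad\frac{H(x_n+r_ny,\rho r_n)}{H(x_n,r_n)}\to\hat H(\rho)\ .
\]
Consider $(x_n+r_ny,\rho_ir_n)$ with $n=n(i)$ sufficiently large. Along this sequence $D\to0$. The first condition in \eqref{adm} holds for $L\leq1/\rho_i$ by the choice of $\rho_i$. For larger $L$, the original condition bounds the ratio by $C(L\rho_i)^K\rho_i^{-K}=CL^K$. So the new sequence is admissible. If $n(i)$ grows fast enough, its model is the asserted limit along a subsequence, with $\hat U_i^2=\hat H(\rho_i)/\hat D(\rho_i)$. The last statement is the case $l=1$.
\end{proof}

\begin{pro}\label{sparse}
If a sparse model exists, then a flat model exists.
\end{pro}

\begin{proof}
We first arrange that $\nabla w=0$ on $(0,\infty)\times\operatorname{supp}\alpha$. If this fails, apply Lemma \ref{tangent} at a point $y$ with $\nabla w(\cdot,y)\not\equiv0$ which is an $\alpha$-Lebesgue point of $\int_0^s|\nabla w|^2dt$ for all rational $s\in(0,1]$. The new model $(\alpha',w')$ satisfies
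\[
\int_{Q_L}|\nabla w'|^2d\alpha'\,dt\leq C_L\int_0^s|\nabla w(t,y)|^2dt
\]
for all such $s$. Letting $s\to0$ shows that it has the required property.

Suppose now that $w$ is not constant. Then $\operatorname{supp}\alpha$ lies in the zero set of a nontrivial analytic function, and hence in countably many smooth hypersurfaces. Apply Lemma \ref{tangent} at an $\alpha$-density point of one of them. We obtain a model $(\alpha',w')$ supported in a hyperplane, say $\{y_d=0\}$. In Lemma \ref{compact} d) take $\Delta^{j+1}h=g_1(y')g_2(y_d)$, with $g_1$ a Schwartz function and $\hat g_2\in C_c^\infty(\R\setminus\{0\})$. For $F(t)=\int w'(t)\,e^{t\Delta}g_1\,d\alpha'$ we find
\[
\int_0^\infty e^{-t\xi^2}F(t)\,dt=0\qquad\text{for all }\xi\neq0\ .
\]
So $F=0$ for every $g_1$, and $w'\alpha'\equiv0$. This contradicts Lemma \ref{compact} c).

Hence $w$ is a nonzero constant. Lemma \ref{compact} d) then says that $\Delta^j\alpha=0$, so $\alpha$ has a smooth density. Lemma \ref{tangent}, at a point where this density is positive, gives a flat model.
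\end{proof}

\section{Proof of Theorems \ref{main} and \ref{reg}}\label{proofs}

\begin{proof}[Proof of Theorem \ref{reg}]
Part a) is Lemma \ref{support}. Let $O$ be the largest open set in which $a$ and $f$ are smooth, $0<a<1$ and $f\neq0$.

We first show that $\{0<a<1\}\setminus O$ is null. Let $x_*$ satisfy $0<a(x_*)<1$ and $u(T,x_*)\neq0$, and be a Lebesgue point of $a$ and of $a\int_0^s|\nabla u|^2dt$ for all rational $s>0$. These functions are locally integrable in $\{u(T)\neq0\}$ by \eqref{Wfinite}. Since $\Theta\geq D^2$, we have $\Theta(x_*,r)/r\to\infty$ as $r\to0$. Choose dyadic radii $r_n\to0$ at which this quotient exceeds its values at all larger dyadic radii. Then $(x_*,r_n)$ is admissible, and $\alpha$ is Lebesgue measure. As $U_n\geq1$,
\[
\int_{Q_L}|\nabla w|^2\leq C_L\int_0^s|\nabla u(t,x_*)|^2dt\to0\qquad(s\to0)\ .
\]
The model is flat, and $x_*\in O$ by Lemma \ref{flat}.

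It remains to show that $O\neq\emptyset$. Otherwise $a=\chi_\omega$ for some $\omega\in\mathcal M_M$. Take a density point $x_*$ of $\Omega\setminus\omega$ with $u(T,x_*)\neq0$, and let $Y=B_{r_*/2}(x_*)\setminus\omega$. By \eqref{apriori} and \eqref{lower}, $\int_YH(x,r)\,dx\leq C$ for all $r$. Also $\int_YD(x,r)\,dx\to0$ as $r\to0$. So $\int_Y\Theta(x,r)^{1/2}dx$ is bounded and tends to zero. Hence there are $z_n\in Y$ and $\rho_n\to0$ with
\[
\sum_{i\geq0}2^{-i}\Theta(z_n,2^i\rho_n)^{1/2}\leq1/n\ .
\]
By Lemma \ref{support}, $B_{\rho_n}(z_n)$ contains a density point $x_n$ of $\omega$. We have $\Theta(x_n,2^i\rho_n)\leq C_14^i/n^2$ for $i\geq0$, whereas $\liminf_{r\to0}\Theta(x_n,r)\geq1$. For large $n$, let $r_n$ be the largest radius $2^{-i}\rho_n$, $i\geq1$, with $\Theta(x_n,r_n)>C_1/n^2$. Then the first condition in \eqref{adm} holds with $K=2$, and
\[
D(x_n,r_n)^2\leq C\Theta(x_n,2r_n)\to0\ .
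\]
A subsequence therefore gives a sparse model. By Proposition \ref{sparse} and Lemma \ref{flat}, $O\neq\emptyset$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} a)]
The strict inequality follows from Theorem \ref{reg} b). Suppose that the quantitative bound fails. Then there are $\omega_n\in\mathcal M_M$ such that $\delta_n=\CT-C_T(\omega_n)$ and $P_n=\Per(\omega_n)$ satisfy $\delta_nP_n^2\to0$. The relative isoperimetric inequality gives $P_n\geq c$, so $\delta_n\to0$. Along a subsequence, $\chi_{\omega_n}$ converges weak-$*$ to a maximizer $a$. Put $b_n=\chi_{\omega_n}-a$.

The forms of $G_{\chi_{\omega_n}}-C_T(\omega_n)R$ are nonnegative and uniformly bounded on $H^{-1}$. By Lemma \ref{dual} their value at $f$ is at most $\delta_n$. The Cauchy--Schwarz inequality for these forms and \eqref{EL} give
\begin{equation}\label{stab}
\Big|\int_0^T\!\!\int_\Omega b_n\,u\cdot S_tg\Big|\leq C\sqrt{\delta_n}\,\|g\|_{H^{-1}}\ .
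\end{equation}
Choose a ball $B\Subset O$, with $O$ as in the previous proof, and a nonzero $\eta\in C_c^\infty(B)$, $\eta\geq0$. Choose $\rho_n$ with $\rho_nP_n\to0$ and $\sqrt{\delta_n}/\rho_n\to0$. Set $\xi_n=\eta f\,(\kappa_{\rho_n}*\chi_{\omega_n})$. Since $\|\Delta\xi_n\|_{H^{-1}}\leq C/\rho_n$, \eqref{stab} shows that
\[
\int_0^T\!\!\int_\Omega b_n\,u\cdot\partial_tS_t\xi_n\to0\ .
\]

Here we may replace $u$ by $\chi_Bf$. Indeed, $|u(t)-f|\leq Ct$ on $B$ and $\|\partial_tS_t\xi_n\|\leq C/t$. Outside $B$, $\partial_tS_t\xi_n$ is bounded uniformly in $t$ and $n$. So the difference is dominated by an integrable function of $t$. For fixed $t$ it tends to zero, because $b_n\to0$ weak-$*$ and $\{\partial_tS_t\xi_n\}$ is precompact in $L^2$.

Integrating in $t$ now gives $\int b_nf\cdot\xi_n\to0$. But $\|\xi_n-\eta f\chi_{\omega_n}\|_{L^1}\leq C\rho_nP_n\to0$ and $b_n\chi_{\omega_n}=(1-a)\chi_{\omega_n}$. Therefore $\int b_nf\cdot\xi_n\to\int\eta\,a(1-a)|f|^2>0$, a contradiction.
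\end{proof}

\begin{proof}[Proof of Theorem \ref{main} b), c)]
Let $a$ be a maximizer and $h>0$ small. We smooth $a$ with a kernel which has polynomial tails and a finite second moment:
\[
\tilde a=(1-C_0h^2)\sum_{i\geq0}\lambda_i\,e^{s_i\Delta}a\ ,\qquad\lambda_i=7\cdot8^{-i-1},\quad s_i=4^ih^2\ .
\]
The constant $C_0$ is fixed below. The kernel $\sum\lambda_ip_{s_i}$ has mass $1$ and is comparable to $h^{-d}(1+|x|/h)^{-d-3}$. Hence
\begin{equation}\label{temp}
\tilde a(x)\leq C(1+|x-y|/h)^{d+3}\,\tilde a(y)\ ,\qquad e^{t\Delta}\tilde a\leq C(1+t/h^2)^{(d+3)/2}\,\tilde a\ ,
\end{equation}
and the same holds for $1-\tilde a$. Write $\|g\|_{\tilde a}^2=\int_\Omega\tilde a|g|^2$.

Consider the maximal dyadic cubes $W$ of side $R_W\in[h^2,h]$ with $\operatorname{dist}(W,\Rd\setminus\Omega)\geq4\operatorname{diam}W$. They cover $\Omega$ up to a layer $\Omega_0$ of measure $O(h^2)$. There are $O(R^{1-d})$ cubes of each side $R\leq h/2$, so that $\sum R_W^{d-1}\leq C/h$. Let $\tilde a_W$ be the value of $\tilde a$ at the center of $W$.

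For small $\theta>0$, Lemma \ref{thick} in the Appendix provides a set $\omega_0\supset\Omega_0$ such that each $\omega_0\cap W$ is a finite union of cubes, of measure at most $C\theta\tilde a_W|W|$ and perimeter at most $CR_W^{d-1}$, and
\begin{equation}\label{fast}
h^2\|S_{2h^2}g\|_{\tilde a}^2\leq C_\theta\int_0^{2h^2}\!\!\int_{\omega_0}|S_tg|^2\ .
\end{equation}

We enlarge $\omega_0$ so as to match the moments of $\tilde a$, as in the $L$-problem of moments; see \cite{put}. Let $N=d+7$. On polynomials $q$ of degree less than $N$ consider the convex function
\[
J(q)=\int_{W\setminus\omega_0}(x_1^N+q)_++\int_{W\cap\omega_0}q-\int_W\tilde aq\ .
\]
Up to a bounded error it equals
\[
\int_{W\setminus\omega_0}\big((1-\tilde a)q_++\tilde aq_-\big)+\int_{W\cap\omega_0}(1-\tilde a)q\ \geq\ (c-C\theta)\,\tilde a_W(1-\tilde a_W)|W|\sup_W|q|\ .
\]
Fix $\theta$ so small that $c-C\theta>0$. Then $J$ has a minimizer $q_W$. Since $x_1^N+q$ vanishes only on a null set, $J$ is differentiable. Let $\omega$ be the union of $\omega_0$ and the sets $W\cap\{x_1^N+q_W>0\}$. The equation $J'(q_W)=0$ says that
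\begin{equation}\label{moments}
\int_W(\chi_\omega-\tilde a)q=0\qquad\text{whenever }\deg q<N\ .
\end{equation}
Each line meets $\{x_1^N+q_W>0\}$ in at most $N$ intervals. By slicing, $\Per(\omega)\leq C\sum R_W^{d-1}\leq C/h$. Moreover $|\omega|\leq\int_\Omega\tilde a+|\Omega_0|\leq M|\Omega|$ if $C_0$ is large.

Let $4h^2\leq t\leq T$. Parabolic estimates up to the boundary at scale $\sqrt t$, together with $|S_sg|^2\leq e^{s\Delta}|g|^2$, give
\[
\sup_W\big|\nabla^N|S_tg|^2\big|\leq Ct^{-N/2}\inf_We^{2t\Delta}|S_{2h^2}g|^2\ .
\]
By Taylor's formula, \eqref{moments}, \eqref{temp} and $\Omega_0\subset\omega$,
\[
\int_\omega|S_tg|^2\geq\|S_tg\|_{\tilde a}^2-C(h^2/t)^2\|S_{2h^2}g\|_{\tilde a}^2\ .
\]
Integrate over $(\sigma,T)$, where $\sigma=Lh^2$. If the constant $L$ is large, \eqref{fast} shows that the observation during $(0,2h^2)$ compensates the error. Since $\int(e^{s\Delta}a)|S_tg|^2\geq\int a|S_{t+s}g|^2$, we obtain
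\begin{equation}\label{dominate}
\int_0^T\!\!\int_\omega|S_tg|^2\geq\int_\sigma^T\|S_tg\|_{\tilde a}^2\,dt\geq(1-C_0h^2)\sum_i\lambda_i\int_{\sigma+s_i}^{T+s_i}\!\!\int_\Omega a|S_tg|^2\ .
\end{equation}

To bound $C_T(\omega)$ from below, we may assume that $\|S_Tg\|=1$ and that the left side of \eqref{dominate} is at most $\CT$. The term $i=0$ and $C_{T/2}(a)>0$ then give $\|S_{3T/4}g\|\leq C$. Hence $\|S_{T+s}g\|^2\geq1-Cs$ for all $s>0$. The $i$-th integral in \eqref{dominate} is at least
\[
\CT\|S_{T+\sigma+s_i}g\|^2-\sigma\geq\CT-C(\sigma+s_i)\ .
\]
As $\sum\lambda_is_i\leq Ch^2$, we conclude that $C_T(\omega)\geq\CT-Ch^2$.

Add a set $\Omega\cap\{x_1<\text{const}\}$ to reach the volume $M|\Omega|$. This does not decrease $C_T$ and adds a bounded amount of perimeter. Up to a null set, the result is the intersection of $\Omega$ with an open semi-algebraic set. The choice $h=C/P$ proves b).

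In particular $\sup_{\mathcal M_M}C_T=\CT$. The class in c) is nonempty and compact in $L^1(\Omega)$, and $C_T$ is upper semicontinuous, so $\omega_P^*$ exists. The two bounds follow from a) and b).
\end{proof}

\section{Appendix: A Weighted Estimate for the Heat Equation}

We keep the notation of the last proof. The constant $C_\theta$ in \eqref{fast} must not deteriorate where $\tilde a$ is small.

\begin{lem}\label{thick}
For every small $\theta>0$ there is a set $\omega_0$, $\Omega_0\subset\omega_0\subset\Omega$, which satisfies \eqref{fast} for all $g\in L^2(\Omega)$, and such that each $\omega_0\cap W$ is a finite union of cubes of measure at most $C\theta\tilde a_W|W|$ and perimeter at most $CR_W^{d-1}$. Here $C$ is independent of $\theta$ and $h$, and $C_\theta$ is independent of $h$.
\end{lem}

\begin{proof}
By \eqref{temp},
\begin{equation}\label{bounded}
\|S_tg\|_{\tilde a}\leq C\|g\|_{\tilde a}\qquad\text{for }t\leq2h^2\ .
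\end{equation}

Let $d\geq2$. Choose $\epsilon=\epsilon_W$ with $1/\epsilon\in\mathbb N$ and $\epsilon^d$ comparable to $\theta\tilde a_W$. Divide $W$ into cubes $I$ of side $\epsilon R_W$, and let $I'$ be the concentric cube of side $\epsilon^2R_W$. Let $\omega_0$ be the union of $\Omega_0$ and all $I'$. In $W$ its measure is $\epsilon^d|W|$ and its perimeter is $2d\,\epsilon^{d-2}R_W^{d-1}$.

For $\tau\leq2h^2$, the function $S_\tau g$ extends holomorphically to a complex $cR_W$-neighborhood of $W$. There it is bounded by a number $M_W$ with
\[
M_W^2\leq Ce^{Ch^2/\tau}\inf_We^{2\tau\Delta}|g|^2\ .
\]
To see this, apply Duhamel's formula on $(\tau/2,\tau)$ to $\zeta S_tg$, with a cutoff $\zeta$ equal to $1$ on $2W$ and supported in $3W$. Then use $|p_t(z)|\leq Ct^{-d/2}e^{(|\operatorname{Im}z|^2-|\operatorname{Re}z|^2)/4t}$ and $|S_tg|^2\leq e^{t\Delta}|g|^2$.

A polynomial $q$ of degree $l$ satisfies $\sup_I|q|\leq C(C/\epsilon)^l(\fint_{I'}|q|^2)^{1/2}$. Apply this to the Taylor polynomial of $S_\tau g$ at the center of $I$. The remainder is at most $CM_W(C\epsilon)^{l+1}$ on $I$ and $CM_W(C\epsilon^2)^{l+1}$ on $I'$. For small $\theta$ and all $l\geq0$ we get
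\[
\sup_I|S_\tau g|^2\leq C\epsilon^{-4l}\fint_{I'}|S_\tau g|^2+C\epsilon^{l+1}M_W^2\ .
\]
Given $\lambda\in(0,1)$, choose $l$ with $\epsilon^{l+1}\leq\lambda\leq\epsilon^l$. Multiply by $\tilde a_W|I|$ and sum. By \eqref{temp},
\[
\|S_\tau g\|_{\tilde a}^2\leq C_\theta\lambda^{-4}\int_{\omega_0}|S_\tau g|^2+C\lambda e^{Ch^2/\tau}\|g\|_{\tilde a}^2\ .
\]

We conclude by telescoping, as in \cite{mil,aewz}. Let $q=11/10$, $t_i=2h^2q^{-i}$ and $y_i=\|S_{t_i}g\|_{\tilde a}^2$. Apply the last inequality to $S_{t_{i+1}}g$ with $\lambda=e^{-2Dq^i}$. Average over the second half of $(t_{i+1},t_i)$ and use \eqref{bounded}. For a large constant $D=D(\theta)$,
\[
y_i\leq e^{9Dq^i}h^{-2}\int_0^{2h^2}\!\!\int_{\omega_0}|S_tg|^2+e^{-Dq^i}y_{i+1}\ .
\]
The $y_i$ are bounded and $\sum_{j<i}q^j=10(q^i-1)$. Iteration gives \eqref{fast}.

Now let $d=1$. By Dolecki's theorem \cite{dol}, the final state of the Dirichlet heat equation on an interval is observable, in any positive time, from the $L^2$ norm in time of its values at a point whose relative position is a quadratic irrational. Put $\mathcal P=\{-1,1/\sqrt2,1\}$. Every smooth caloric function $v$ on $[0,1]\times[-1,1]$ then satisfies
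\[
\int_{-3/4}^{3/4}|v(1,x)|^2dx\leq C\sum_{x\in\mathcal P}\int_0^1|v(t,x)|^2dt\ .
\]
Indeed, the solution with the same boundary values and zero initial data is bounded on $[0,1]\times[-\frac34,\frac34]$ by a multiple of the $L^2$ norm of these values, and Dolecki's theorem applies to the difference.

Let $z_W$ be the center of $W$, and let $\omega_0$ be the union of $\Omega_0$ and the sets $z_W+R_W(\mathcal P+(0,\theta\tilde a_W))$. Each $W$ meets boundedly many of these, and they come from intervals of comparable length and weight. This gives the bounds on measure and perimeter. Rescale the last inequality to the points $z_W+R_W(\mathcal P+s)$. Integrate over $s\in(0,\theta\tilde a_W)$ and over final times in $(h^2,2h^2)$, and sum over $W$. We obtain
\[
\int_{h^2}^{2h^2}\|S_tg\|_{\tilde a}^2\,dt\leq C_\theta\int_0^{2h^2}\!\!\int_{\omega_0}|S_tg|^2\ ,
\]
and \eqref{fast} follows from \eqref{bounded}.
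\end{proof}

\end{document}
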